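# Rough sets and their fourteen three-valued logics

Claude

*Autonomous unpublished manuscript*

**Abstract:** A serial binary relation assigns to every set of objects a three-valued rough membership function. The connectives under which these functions are closed form a clone. We prove that exactly fourteen clones occur, on finite or infinite universes, and we characterize the relations that give each of them. The proof uses a second result: the rough sets of a serial relation, or of a closure operator, form a distributive lattice if and only if the upper approximations do.

**Key Words:** Rough sets, membership functions, truth-functionality, clones, closure operators, Kleene, Łukasiewicz and Post algebras

## §1. Introduction

Pawlak [12] described a rough set by a membership function with values $0,1/2,1$. He observed that the union and intersection of sets do not correspond to the maximum and minimum of these functions. For equivalence relations, Iturrioz [4] removed the difficulty by means of two other set operations, due to Monteiro [10]. The membership functions then form a three-valued Łukasiewicz algebra. Further connectives were examined in the same setting by Ciucci and Dubois [2].

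Less is known for other relations. Järvinen, Radeleczki and Veres [9] showed that the rough sets of a quasiorder are closed under maximum and minimum, and the resulting families of three-valued functions are described in [6]. The rough sets of a tolerance need not form a lattice, although they form a distributive one when the tolerance comes from an irredundant covering [5]. For reflexive relations, the recent papers [7], [8] work with the Dedekind–MacNeille completion.

Here we solve the membership function problem for all three-valued connectives and all serial relations. There are continuum many clones on three elements [15], but only fourteen of them arise from such relations. They include the logics of Post, Łukasiewicz and Kleene, and the stable functions of Berry [1].

The notation is fixed in §2. In §3 we prove that the rough sets form a distributive lattice exactly when the upper approximations do. The classification is proved in §4. In §5 we apply it to conjunctions and tolerances, and we treat conjunctions for closure operators. The axiom of choice is assumed throughout.

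## §2. Preliminaries

Let $Ob$ be a nonempty set and $R$ a **serial** relation on it. This means that the sets $R(x)=\{y: xRy\}$, called **granules**, are nonempty. For $X\subseteq Ob$ put $\neg X=Ob-X$ and
$$LX=\{x:R(x)\subseteq X\},\qquad MX=\neg L\neg X .$$
The **rough sets** are the pairs $(LX,MX)$, ordered by inclusion in both coordinates.

Write $h=1/2$ and $\mathbf 3=\{0,h,1\}$. The **membership function** $\mu_X$ is $1$ on $LX$, $0$ on $\neg MX$, and $h$ elsewhere. Its value at $x$ depends only on the granule $e=R(x)$, so we also write $\mu_X(e)$. When $\mu_X(e)=h$ we say that $X$ **splits** $e$. The set of granules split by $X$ is denoted by $s(X)$.

A connective $f:\mathbf 3^n\to\mathbf 3$ is **realizable** if for all $X_1,\dots,X_n\subseteq Ob$ there is $Z\subseteq Ob$ such that
$$\mu_Z(x)=f(\mu_{X_1}(x),\dots,\mu_{X_n}(x))\quad\text{for every }x\in Ob .$$
The realizable connectives form a **clone** $T(R)$: they include the projections and are closed under composition. The constants $0,1$ and the negation ${\sim}x=1-x$ always belong to $T(R)$.

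Unions of granules are called **open** sets; they need not form a topology. Let $IX$ be the largest open subset of $X$. A pair $(P,N)$ of disjoint open sets is **attained** if $P=IZ$ and $N=I\neg Z$ for some $Z$.

The **information order** on $\mathbf 3$ is given by $h\sqsubseteq0$ and $h\sqsubseteq1$, and its meet is denoted by $\sqcap$. Both extend coordinatewise to tuples. Tuples in $\{0,1\}^n$ are called **Boolean**. Two tuples are **compatible** if they have a common upper bound, which may be taken Boolean. A **literal** is a connective $x_i$ or ${\sim}x_i$. We shall meet the following clones.

- $\mathsf{All}$ consists of all connectives.
- $\mathsf{Coh}$ consists of the **coherent** ones, which send compatible tuples to compatible values.
- $\mathsf{Mon}$ consists of those which are **monotone** for $\sqsubseteq$.
- $\mathsf{Sta}$ consists of the **stable** ones [1], which satisfy $f(\xi\sqcap\eta)=f(\xi)\sqcap f(\eta)$ for compatible $\xi,\eta$.
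- $\mathsf{Mul}$ consists of those which satisfy this equality for all $\xi,\eta$.
- $\mathsf{One}$ consists of the literals and the members of $\mathsf{Mul}$ which omit the value $0$ or the value $1$.
- $\mathsf{Lit}$ consists of the literals and the three constants.

A connective belongs to $\mathsf{Mul}$ exactly when each of $f^{-1}(0)$, $f^{-1}(1)$ is empty or of the form $\{\xi:\xi\sqsupseteq p\}$.

A connective is **normal** if it has Boolean values on Boolean tuples. The normal members of a clone $\mathsf X$ form a clone $\mathsf X^\circ$. It is well known that $\mathsf{All}$ and $\mathsf{All}^\circ$ are the clones of the three-element Post and Łukasiewicz algebras. Likewise $\mathsf{Mon}^\circ$ is the clone of the three-element Kleene algebra, and $\mathsf{Mon}$ is obtained by adding the constant $h$ (see [11]). These identifications are not needed in the proofs.

Finally, for $J\subseteq\{1,\dots,n\}$, let $\lambda_J(\xi)=h$ if $\xi_i=h$ for an odd number of indices $i\in J$, and let $\lambda_J(\xi)=1$ otherwise. We write $\tau(x)=\lambda_{\{1\}}(x)=\max(x,{\sim}x)$.

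- $\mathsf{Lin}$ consists of the literals and all $\lambda_J$ and ${\sim}\lambda_J$.
- $\mathsf{Lin}_1$ is defined in the same way, with $|J|\le1$.

The inclusions
$$\mathsf{Lit}\subset\mathsf{One}\subset\mathsf{Mul}\subset\mathsf{Sta}\subset\mathsf{Mon}\subset\mathsf{Coh}\subset\mathsf{All}$$
are strict. Witnesses are, in order, $\max(x,h)$, $\sqcap$, $\tau$, $\min$, $\lambda_{\{1,2\}}$ and the possibility operator $\nabla$, where $\nabla0=0$ and $\nabla h=\nabla1=1$. The **weak conjunction** of Bochvar is classical on Boolean pairs and equals $h$ elsewhere. Together with the last four witnesses, it distinguishes the seven clones $\mathsf{Lit}^\circ$, $\mathsf{Lin}_1$, $\mathsf{Lin}$, $\mathsf{Sta}^\circ$, $\mathsf{Mon}^\circ$, $\mathsf{Coh}^\circ$, $\mathsf{All}^\circ$.

## §3. Rough sets and Kleene algebras

In this section $C$ is any **closure operator** on $\mathcal P(Ob)$, that is, an extensive, increasing and idempotent map. Let $\mathcal C$ be the lattice of closed sets. We represent the rough sets of $C$ by
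$$B^*=\{(CX,C\neg X):X\subseteq Ob\}\subseteq\mathcal C\times\mathcal C^{op},$$
with the order of the product and the involution ${\sim}(F,G)=(G,F)$.

Relations are included by taking $CX=\neg I\neg X$. Indeed, $MX\subseteq MY$ and $CX\subseteq CY$ both say that every granule disjoint from $Y$ is disjoint from $X$. So $\mathcal C$ is isomorphic to the lattice of upper approximations of $R$, and $B^*$ to its ordered set of rough sets.

A point $v$ is **essential** if $v\notin C(C\{v\}-\{v\})$. In that case $C\{v\}-\{v\}$ is closed. The well-ordering argument in the first lemma is of the kind used to extract a cover from a base of a topology; compare [13].

**Lemma 3.1.** *If $W$ is a set of inessential points, there is $B\subseteq W$ such that $CB=C(CW-B)=CW$.*

**Proof.** Well-order $W$. Let $B$ consist of those $w\in W$ which are not in the closure of their predecessors. By induction $W\subseteq CB$, so $CB=CW$.

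Put $K=C(CW-B)$. We show by induction that every $b\in B$ lies in $K$. Let $u\in C\{b\}-\{b\}$. If $u\notin B$, then $u\in K$. If $u\in B$, then $u$ precedes $b$ by the definition of $B$, and again $u\in K$. Thus $C\{b\}-\{b\}\subseteq K$. Since $b$ is inessential, $b\in K$. Hence $K=CW$. ∎

**Lemma 3.2.** *Let $\mathcal C$ be distributive and $v$ essential. If $v\in C(X\cup Y)$, then $v\in CX$ or $v\in CY$. If finite meets distribute over arbitrary joins in $\mathcal C$, then $v\in CX$ implies $v\in C\{x\}$ for some $x\in X$.*

**Proof.** We have $C\{v\}=(C\{v\}\cap CX)\vee(C\{v\}\cap CY)$. The two terms cannot both lie in the closed set $C\{v\}-\{v\}$, so one contains $v$. For the second assertion use $C\{v\}=\bigvee_{x\in X}(C\{v\}\cap C\{x\})$. ∎

Suppose now that $\mathcal C$ is distributive, and let $F,G$ be closed sets with $F\cup G=Ob$. Let $W$ be the set of inessential points of $F\cap G$, and put
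$$E=\neg C\big(W\cup(F-G)\cup(G-F)\big).$$
Then $E\subseteq F\cap G$, all points of $E$ are essential, and $\neg E$ is closed. By Lemma 3.2,
$$E\cap CX=E\cap C(X\cap E)\quad\text{for every }X\subseteq Ob, \tag{3.1}$$
and $A\mapsto E\cap CA$ is the closure operator of a topology on $E$. The next lemma reduces our problem to the resolvability of this space in the sense of Hewitt [3].

**Lemma 3.3.** *If the space $E$ has a dense subset $D$ with dense complement, then $(F,G)\in B^*$.*

**Proof.** Take $B$ as in Lemma 3.1, and note that $CW\subseteq F\cap G$. Put $Q=(F\cap G)-(CW\cup E)$. The points of $Q$ are essential, so Lemma 3.2 gives $Q\subseteq C(F-G)\cup C(G-F)$. Let
$$Z=(F-G)\cup B\cup D\cup\big(Q\cap C(G-F)\big).$$
Then $Z\subseteq F$ and $\neg Z\subseteq G$.

Both $CZ$ and $C\neg Z$ contain $CW$ and $E$. They also contain $Q$: a point of $Q\cap Z$ lies in $C(G-F)\subseteq C\neg Z$, and a point of $Q-Z$ lies in $C(F-G)\subseteq CZ$. Therefore $CZ=F$ and $C\neg Z=G$. ∎

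A point $v$ is **isolated** if $Ob-\{v\}$ is closed. For such a point, $v\in CX$ implies $v\in X$.

**Theorem 3.1.** *For every closure operator, $B^*$ is a distributive lattice if and only if $\mathcal C$ is distributive. In this case $B^*$ is a sublattice of $\mathcal C\times\mathcal C^{op}$ and a Kleene algebra.*

*If finite meets distribute over arbitrary joins in $\mathcal C$, then $B^*$ is a complete sublattice. It then consists of all pairs $(F,G)$ of closed sets such that $F\cup G=Ob$ and $F\cap G$ contains no isolated point.*

**Proof.** (1) Let $\mathcal C$ be distributive and $X,Y\subseteq Ob$. The join of their rough sets in the product is
$$(F,G)=\big(C(X\cup Y),\ C\neg X\cap C\neg Y\big),$$
and $F\cup G=Ob$. Form the space $E$, and put $X'=X\cap E$, $Y'=Y\cap E$. By (3.1), $X'\cup Y'$ is dense in $E$, while $X'$ and $Y'$ have empty interior.

Let $O$ be the interior of $E-Y'$, and put
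$$D=Y'\cup(X'\cap O).$$
This is Monteiro's operation $X'\uplus Y'$ [10], [4], computed in $E$. The set $D$ is dense, because $X'\cap O$ is dense in $O$ and $Y'$ is dense in $E-O$. If $V\subseteq D$ is open in $E$, then $V\cap O\subseteq X'$, so $V\cap O=\emptyset$. Hence $V\subseteq Y'$ and $V=\emptyset$. By Lemma 3.3, $(F,G)\in B^*$.

Applying $\sim$, we see that $B^*$ is also closed under meets. Kleene's law $a\wedge{\sim}a\le b\vee{\sim}b$ holds because its two sides have the forms $(F\cap G,Ob)$ and $(Ob,F'\cap G')$.

(2) Conversely, let $B^*$ be a lattice. It suffices to show that its first projection, which is onto $\mathcal C$, is a lattice homomorphism.

The rough set of $X\cup Y$ is an upper bound of those of $X$ and $Y$. So their join has first coordinate $C(X\cup Y)$.

For the meet, let $v\in CX\cap CY$. If $v$ is not isolated, the rough set of $\{v\}$ is $(C\{v\},Ob)$. If $v$ is isolated, then $v\in X\cap Y$. In both cases the rough set of $\{v\}$ is a lower bound of those of $X$ and $Y$. So their meet has first coordinate $CX\cap CY$.

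(3) Assume the infinite distributive law. Every member of $B^*$ satisfies the two stated conditions. Conversely, let $(F,G)$ satisfy them, and order $E$ by putting $v\le u$ when $v\in C\{u\}$. This relation is antisymmetric because the points of $E$ are essential.

A point $v\in E$ is not isolated, so $v\in C(E-\{v\})$ by (3.1). By Lemma 3.2, $v$ is not maximal in $E$. By a theorem of Stone [14], used in the same way in [9], every partially ordered set without maximal elements is the union of two disjoint cofinal subsets. Cofinal subsets of $E$ are dense, so Lemma 3.3 gives $(F,G)\in B^*$.

Finally, the two conditions are preserved by $\sim$ and by arbitrary joins $(\bigvee F_i,\bigcap G_i)$. ∎

**Remark.** For a reflexive relation, the completion of the rough sets is completely distributive exactly when the lattice of upper approximations is [7]. By Theorem 3.1, the completion then adds no new elements. Thus the results of [7], [8] on this case hold for the rough sets themselves.

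Modularity of $\mathcal C$ does not suffice to make $B^*$ a lattice. For the granules $\{1,2\},\{2,3\},\{3,1\}$, the lattice $\mathcal C$ is the five-element diamond, and the rough sets of $\{1\}$ and $\{2\}$ have three minimal upper bounds.

## §4. Rough sets and clones of connectives

We return to a serial relation $R$ and consider the following conditions.

- **(Dis)** Distinct granules are disjoint.
- **(Pri)** Every granule with at least two points has a private point, that is, a point in no other granule.
- **(Top)** A granule contained in the union of two open sets is contained in one of them.
- **(Con)** A granule contained in the union of two disjoint open sets is contained in one of them.
- **(Dir)** For all $X,Y$ there is $Z$ with $s(Z)\supseteq s(X)\cup s(Y)$.
- **(Sym)** The family of sets $s(X)$ is closed under symmetric difference.
- **(H0)** Some set splits all granules.
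- **(H1)** The pair $(P,\emptyset)$ is attained for every open set $P$.
- **(H2)** Every pair of disjoint open sets is attained.

Clearly (Dis) ⇒ (Pri) ⇒ (Top) ⇒ (Con) and (H2) ⇒ (H1) ⇒ (H0) ⇒ (Dir).

Condition (H0) says that the constant $h$ is realizable. Since $0,1\in T(R)$, **every realizable connective is normal when (H0) fails**.

**Lemma 4.1.** *Condition (Top) holds if and only if the upper approximations are closed under finite intersections. It implies (Dir).*

**Proof.** Under (Top) we have $LX\cup LY=L(IX\cup IY)$. Conversely, if $P,Q$ are open and $LP\cup LQ=LZ$, then $P\cup Q\subseteq Z$. So each granule contained in $P\cup Q$ lies in $P$ or in $Q$. Taking complements gives the equivalence.

The upper approximations are always closed under arbitrary unions. Under (Top), therefore, the last part of Theorem 3.1 applies. The isolated points are those which form a granule by themselves. If $P_0$ is the set of these points, then $(P_0,\emptyset)$ is attained by some $Z$.

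Every subset of $P_0$ is open, so by (Top) no granule with two or more points lies in $P_0$. Hence $Z$ splits all such granules, and (Dir) follows. ∎

**Lemma 4.2.** *Assume (Con). Let $P,N$ be disjoint open sets, and suppose that some set $Y$ splits every granule disjoint from $P\cup N$. Then $(P,N)$ is attained.*

**Proof.** For an open set $Q$ put $\partial Q=\neg(Q\cup I\neg Q)$. By (Con), a granule which meets $Q$ and is not contained in $Q$ must meet $\partial Q$. Let
$$Z=P\cup\partial N\cup\big(Y\cap I\neg(P\cup N)\big).$$
Then $P\subseteq Z$ and $N\subseteq\neg Z$. It remains to show that $Z$ splits every granule $e$ contained in neither $P$ nor $N$.

If $e$ meets $N$, then it also meets $\partial N\subseteq Z$, so it is split. If $e$ meets neither $P$ nor $N$, then $e\cap Z=e\cap Y$, so it is split.

Suppose that $e$ meets $P$ but not $N$, and take $v\in e\cap\partial P$. Then $v$ lies neither in $P$ nor in $I\neg(P\cup N)$. Also $v\notin\partial N$, since $e\subseteq I\neg N$. So $v\notin Z$, and $e$ is split. ∎

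In particular, (Con) and (H0) together imply (H2).

Under (Con), the granules contained in $IX\cup I\neg X$ are exactly those not split by $X$. Applying Lemma 4.2 to $(IX\cup I\neg X,\emptyset)$ with $Y=X$, we conclude that **(Con) implies $\tau\in T(R)$**.

**Lemma 4.3.** *Let $f$ be a connective, and suppose that $f$ is normal or that (H0) holds. Then $f$ is realizable in each of the following cases:*

- (a) *$f\in\mathsf{One}$ and (H1) holds;*
- (b) *$f\in\mathsf{Mul}$ and (H2) holds;*
- (c) *$f\in\mathsf{Sta}$ and both (Con) and (Dir) hold;*
- (d) *$f\in\mathsf{Mon}$ and (Top) holds;*
- (e) *$f\in\mathsf{Coh}$ and (Pri) holds;*
- (f) *(Dis) holds.*

**Proof.** Fix $X_1,\dots,X_n$, and put $\xi(e)=(\mu_{X_1}(e),\dots,\mu_{X_n}(e))$ and $\nu(e)=f(\xi(e))$. If $e$ has only one point, then (H0) fails and $\xi(e)$ is Boolean, so $\nu(e)\neq h$. In case (f) we can therefore choose $Z$ separately on each granule.

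In the other cases $f$ is coherent, and we may assume that it is not a literal. Let $P$ and $N$ be the unions of the granules with $\nu(e)=1$ and $\nu(e)=0$, respectively. Granules which meet have compatible tuples, so $P\cap N=\emptyset$.

The pair $(P,N)$ is attained. In case (a) one of its members is empty, and in case (b) there is nothing to prove. In cases (c)–(e), both (Con) and (Dir) hold, and we apply Lemma 4.2. Under (H0) the required $Y$ exists at once. Otherwise $f$ is normal, so each granule with $\nu(e)=h$ is split by some $X_i$, and (Dir) supplies $Y$.

It remains to show that every granule $e\subseteq P$ has $\nu(e)=1$; the argument for $N$ is the same. In case (e), if $e$ has at least two points, this follows by considering a private point. If $e$ has one point, it follows from $\nu(e)\ne h$ and $P\cap N=\emptyset$.

In cases (a)–(d), $f$ is monotone. For each minimal element $p$ of $f^{-1}(1)$, let $P_p$ be the union of the granules $e'$ with $\xi(e')\sqsupseteq p$. Then $P$ is the union of these finitely many open sets. Moreover $P_p\subseteq X_i$ when $p_i=1$, and $P_p\subseteq\neg X_i$ when $p_i=0$. So $e\subseteq P_p$ implies $\xi(e)\sqsupseteq p$, and hence $\nu(e)=1$.

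It thus suffices to place $e$ in a single $P_p$. In (a) and (b) there is only one $p$. In (d) we use (Top). In (c), stability makes distinct minimal elements incompatible, so the sets $P_p$ are pairwise disjoint and (Con) applies. ∎

The next two lemmas give restrictions in the opposite direction.

**Lemma 4.4.** *If (Dis) fails, every realizable connective is coherent.*

**Proof.** Choose granules $e,e'$ which meet, with $e'\not\subseteq e$. Every $f\in T(R)$ preserves the relation
$$\rho=\{(\mu_X(e),\mu_X(e')):X\subseteq Ob\}.$$
Taking $X=\emptyset,Ob,e,\neg e$ shows that $\rho$ contains $(0,0),(1,1),(1,h),(0,h)$. It contains neither $(0,1)$ nor $(1,0)$.

If $f$ is normal, it follows that $f(\xi)\sqsubseteq f(\alpha)$ whenever $\alpha$ is Boolean and $\xi\sqsubseteq\alpha$. This gives coherence.

If $f$ is not normal, then (H0) holds and $(h,h)\in\rho$. Since $\rho$ is closed under $\sim$, it is either $\sqsupseteq$ or the compatibility relation. In both cases $f$ is coherent. ∎

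Let $\Gamma$ be the clone of all operations on $\{0,1\}$ under which the characteristic functions of the sets $s(X)$ are closed. It contains the constant $0$.

For Boolean tuples $\alpha,t$, let $\alpha^t$ be obtained from $\alpha$ by writing $h$ in the positions where $t_i=1$. For a connective $f$, define $f_\alpha:\{0,1\}^n\to\{0,1\}$ by
$$f_\alpha(t)=1\iff f(\alpha^t)=h .$$

**Lemma 4.5.** *Assume (Con).*

- (a) *If $f\in T(R)$, then every $f_\alpha$ belongs to $\Gamma$.*
- (b) *If $x\wedge y\in\Gamma$, then (Top) holds.*
- (c) *If $x\wedge\neg y\in\Gamma$, then (Pri) holds.*

**Proof.** (a) Apply $f$ to the membership functions $\tau(\mu_{X_i})$ for $\alpha_i=1$ and ${\sim}\tau(\mu_{X_i})$ for $\alpha_i=0$. The set of split granules of the result is obtained from the sets $s(X_i)$ by $f_\alpha$.

For the other parts we use the following consequence of (Con):

$(*)$ a granule in $s(Z)$ is not covered by granules outside $s(Z)$.

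(b) Suppose that $e\subseteq P\cup Q$ with $P,Q$ open, and that there are points $q\in e-P$ and $p\in e-Q$. Then $p\neq q$. The set $s(\{p\})\cap s(\{q\})$ contains $e$, but contains no granule included in $P$ or in $Q$. By hypothesis it has the form $s(Z)$, which contradicts $(*)$.

(c) Let $e$ have at least two points, and let $v\in e$. There is a set $Z_e$ with $s(Z_e)=s(\{v\})-s(e)$. It splits $e$, and every granule that it splits is contained in $e$.

No granule $e'\subsetneq e$ has two or more points, for $Z_{e'}$ would split $e'$ without splitting $e$. Hence $s(Z_e)=\{e\}$, and $(*)$ provides a private point of $e$. ∎

In the following tables, a word such as $123$ stands for the granule $\{1,2,3\}$.

**Theorem 4.1. Classification Theorem.** *For every serial relation $R$, the clone $T(R)$ is given by the tables below. Each of the fourteen clones occurs for a reflexive relation on at most five objects.*

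*When (H0) holds:*

| Conditions | $T(R)$ | Example |
|---|---|---|
| (Dis) | $\mathsf{All}$ | 12 |
| (Pri), not (Dis) | $\mathsf{Coh}$ | 12, 23 |
| (Top), not (Pri) | $\mathsf{Mon}$ | 12, 123 |
| (Con), not (Top) | $\mathsf{Sta}$ | 12, 23, 123 |
| (H2), not (Con) | $\mathsf{Mul}$ | 12, 34, 1234 |
| (H1), not (H2) | $\mathsf{One}$ | 12, 23, 34, 45 |
| not (H1) | $\mathsf{Lit}$ | 12, 23, 34, 41 |

*When (H0) fails:*

| Conditions | $T(R)$ | Example |
|---|---|---|
| (Dis) | $\mathsf{All}^\circ$ | 1 |
| (Pri), not (Dis) | $\mathsf{Coh}^\circ$ | 1, 12 |
| (Top), not (Pri) | $\mathsf{Mon}^\circ$ | 1, 12, 123 |
| (Con), (Dir), not (Top) | $\mathsf{Sta}^\circ$ | 12, 23, 123, 4 |
| (Con), (Sym), not (Dir) | $\mathsf{Lin}$ | 12, 23, 31 |
| (Con), not (Sym), not (Dir) | $\mathsf{Lin}_1$ | 12, 13, 14, 234 |
| not (Con) | $\mathsf{Lit}^\circ$ | 1, 23, 123 |

**Proof.** By the implications established above, every relation falls under exactly one row. Except in the rows $\mathsf{Lin}$ and $\mathsf{Lin}_1$, the indicated clone is contained in $T(R)$, either trivially or by Lemma 4.3. This settles the rows with (Dis).

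From now on assume that (Dis) fails, and let $f\in T(R)$. By Lemma 4.4, $f$ is coherent. It is normal if (H0) fails.

**(1) (Con) and (Dir) hold.** The weak conjunction is stable and normal, hence realizable. By Lemma 4.5(a), $x\vee y\in\Gamma$. If (Pri) holds there is nothing more to prove.

Suppose that (Pri) fails. We claim that every $u\in\Gamma$ is increasing. Otherwise there are $t\le t'$ with $u(t)=1$ and $u(t')=0$. Substitute $x$ where $t_i=1$, $y$ where $t_i<t'_i$, and $0$ elsewhere. This gives $w\in\Gamma$ with $w(1,0)=1$ and $w(1,1)=0$.

If $w(0,0)=0$, then $w(x\vee y,y)=x\wedge\neg y$. If $w(0,0)=1$, then $\Gamma$ contains the constant $1$ and $\neg y=w(1,y)$, so again it contains $x\wedge\neg y$. Both cases contradict Lemma 4.5(c).

Thus all $f_\alpha$ are increasing. If $\xi\sqsubseteq\eta$ and $f(\xi)\ne h$, then a Boolean $\alpha\sqsupseteq\eta$ shows that $f(\eta)\neq h$. Coherence gives $f(\eta)=f(\xi)$. So $f\in\mathsf{Mon}$.

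Suppose that (Top) also fails. Then every $u\in\Gamma$ satisfies $u(t\vee t')=u(t)\vee u(t')$. Otherwise $u(t)=u(t')=0$ and $u(t\vee t')=1$, and the same substitution gives $x\wedge y$, contrary to Lemma 4.5(b).

Compatible tuples have the form $\alpha^t,\alpha^{t'}$, and their meet is $\alpha^{t\vee t'}$. So $f$ equals $h$ at the meet exactly when it equals $h$ at one of the two tuples. Since $f$ is monotone, $f\in\mathsf{Sta}$.

**(2) (Con) holds and (Dir) fails.** Then (H0) fails, and so do (Top) and (Pri), by Lemma 4.1. Hence $\Gamma$ contains none of $x\vee y$, $x\wedge y$, $x\wedge\neg y$.

Write $f_\alpha$ as a multilinear polynomial modulo $2$. It has no constant term, because $f$ is normal. Suppose that it has a monomial of degree at least two, and choose one of least such degree. Substitute $x$ for one of its variables, $y$ for its other variables, and $0$ for all remaining variables. We obtain $xy+ax+by\in\Gamma$. Up to exchanging $x$ and $y$, this is one of the three excluded operations. Therefore
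$$f_\alpha(t)=\sum_{i\in J_\alpha}t_i\pmod 2$$
for some set $J_\alpha$.

If $\alpha$ and $\beta$ differ only at $i$, then $f_\alpha(t)=f_\beta(t)$ whenever $t_i=1$. Taking $t$ with support $\{i\}$ and then $\{i,j\}$, we get $J_\alpha=J_\beta$. So all the $J_\alpha$ are the same set $J$, and $f(\xi)=h$ exactly when $\lambda_J(\xi)=h$.

When $f(\xi)\ne h$, coherence gives $f(\alpha)=f(\xi)$ for all Boolean $\alpha\sqsupseteq\xi$. By putting $h$ in one position outside $J$, we see that the restriction of $f$ to Boolean tuples depends on no variable outside $J$. If $|J|\ge2$, by putting $h$ in two positions of $J$ we see that this restriction is constant. Thus $f$ is a literal, $\lambda_J$ or ${\sim}\lambda_J$.

Since $\tau\in T(R)$, we have $\mathsf{Lin}_1\subseteq T(R)\subseteq\mathsf{Lin}$. Any $\lambda_J$ with $|J|\geq2$ yields $\lambda_{\{1,2\}}$ by substitution of constants, and $\lambda_{\{1,2\}}$ yields all the others. Finally, because $\tau$ is realizable, $\lambda_{\{1,2\}}$ is realizable exactly when (Sym) holds.

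**(3) (Con) fails.** Fix disjoint open sets $P_1,P_2$ and a granule $e\subseteq P_1\cup P_2$ which meets both. For Boolean $\alpha,\beta$ and $c\in\{0,1\}$ we claim that
$$f(\alpha)=f(\beta)=c\ \Longrightarrow\ f(\alpha\sqcap\beta)=c. \tag{4.1}$$
Choose $X_i$ whose characteristic function is $\alpha_i$ on $P_1$ and $\beta_i$ on $P_2$. The granules in $P_1$ have tuple $\alpha$, those in $P_2$ have tuple $\beta$, and $e$ has tuple $\alpha\sqcap\beta$. A set $Z$ realizing $f$ on these sets has characteristic function $c$ on $P_1\cup P_2$. So $\mu_Z(e)=c$, which proves (4.1). We use this in the next two steps.

**(4) (Con) and (H0) fail.** Here $f$ is normal. By (4.1) and coherence, if $f(\alpha)=f(\beta)=c$, then $f$ equals $c$ at every tuple which takes each coordinate from $\alpha$ or from $\beta$. So the Boolean tuples with value $c$ form a subcube of $\{0,1\}^n$, or the empty set. Two nonempty subcubes which partition the cube are opposite facets. Hence $f$ agrees on Boolean tuples with some $g\in\mathsf{Lit}^\circ$.

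Any tuple $\xi$ can be written as $\alpha\sqcap\beta$ with $\alpha,\beta$ Boolean. If $g(\xi)\ne h$, then (4.1) gives $f(\xi)=g(\xi)$. If $g(\xi)=h$, then $f(\alpha)\ne f(\beta)$, and coherence gives $f(\xi)=h$. Thus $f=g$.

**(5) (Con) fails and (H0) holds.** We first show that $f$ is monotone. If one granule is properly contained in another, the relation $\rho$ of Lemma 4.4 for this pair is $\sqsupseteq$, and we are done.

Otherwise the set $e$ of step (3) splits every other granule which meets it, and these granules cover $e$. Suppose that $f$ is not monotone. Substituting constants from $\mathbf 3$ and using $\sim$, we obtain a unary $\varphi\in T(R)$ with $\varphi(h)=1\ne\varphi(1)$. A set $Z$ with $\mu_Z=\varphi(\mu_e)$ contains all the covering granules, hence contains $e$. This contradicts $\mu_Z(e)=\varphi(1)$.

For any $\xi,\eta$ there are Boolean $\alpha\sqsupseteq\xi$ and $\beta\sqsupseteq\eta$ with $\alpha\sqcap\beta=\xi\sqcap\eta$. So monotonicity and (4.1) give $f\in\mathsf{Mul}$.

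If $f\in\mathsf{One}-\mathsf{Lit}$, we may assume, using $\sim$, that $f$ omits $0$. Then $f^{-1}(1)=\{\xi:\xi\sqsupseteq p\}$ with $p\ne(h,\dots,h)$. Substituting ${\sim}x$ where $p_i=0$ and $x$ elsewhere gives $\max(x,h)$. Applied to the membership function of an open set, this connective yields (H1).

If $f\in\mathsf{Mul}-\mathsf{One}$, we show that (H2) holds. Let $p$ and $q$ be the least tuples with values $1$ and $0$. They are incompatible, so $\{p_i,q_i\}=\{0,1\}$ for some $i$. Since $f$ is not a literal, $(p_j,q_j)\ne(h,h)$ for some $j\neq i$. Negating $f$ and its $i$-th argument if necessary, we may assume $q_j\ne h$, $p_i=1$ and $q_i=0$. Choose Boolean $\alpha\sqsupseteq p$ and $\beta\sqsupseteq q$.

Given disjoint open sets $P,N$, put $X_i=P$. For $k\ne i$, let $X_k$ have characteristic function $\alpha_k$ on $P$, $\beta_k$ on $N$, and $1-\beta_k$ elsewhere. Then $f$ gives the value $1$ to the granules in $P$ and $0$ to those in $N$.

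Conversely, a granule with value $1$ lies in $X_i=P$. A granule with value $0$ misses $P$, by the $i$-th coordinate, and misses $\neg(P\cup N)$, by the $j$-th. Thus $(P,N)$ is attained. This proves the last three rows of the first table.

**(6) The examples.** Each listed family has a system of distinct representatives. It is therefore the family of granules of a reflexive relation on its union. The conditions are immediate except in four cases.

- For $12,23,34,45$, the pair $(12,45)$ is not attained, on whichever side the point $3$ is placed. The pairs $(P,\emptyset)$ with $P=\emptyset,12,23,123$ are attained by $24,124,235,1235$, and their mirror images similarly. For every other open $P$ take $Z=P$.
- For $12,23,34,41$, the set $13$ splits all granules. If $IZ=12$, then $34\subseteq\neg Z$, so (H1) fails.
- For $12,23,31$, any two granules meet, so (Con) holds. The sets $s(X)$ are the sets with an even number of granules. Hence (Sym) holds and (Dir) fails.
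- For $12,13,14,234$, (Con) holds for the same reason. Each granule can be split, but not all at once, so (Dir) fails. The symmetric difference of $s(\{2\})$ and $s(\{3\})$ is $\{12,13\}$. A set splitting neither $14$ nor $234$ splits nothing, so (Sym) fails. ∎

## §5. Rough sets and three-valued conjunctions

A **conjunction** is a binary connective which agrees with $\min$ on Boolean pairs. There are $3^5=243$ conjunctions.

**Corollary 5.1.** *For a serial relation, the number of realizable conjunctions is $0$, $3$, $4$ or $243$. More precisely:*

- (a) *some conjunction is realizable if and only if (Con) and (Dir) hold, and then all normal stable connectives are realizable;*
- (b) *$\min$ and $\max$ are realizable if and only if the upper approximations are closed under finite intersections;*
- (c) *all conjunctions are realizable if and only if distinct granules are disjoint.*

**Proof.** A coherent conjunction equals $h$ at $(1,h)$, $(h,1)$ and $(h,h)$. At each of $(0,h)$ and $(h,0)$ it equals $0$ or $h$. This leaves four conjunctions: $\min$, the weak conjunction, and the left and right sequential conjunctions of McCarthy. All four are monotone, all but $\min$ are stable, and none belongs to $\mathsf{Mul}$ or $\mathsf{Lin}$. Now apply Theorem 4.1 and Lemma 4.1. ∎

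A **tolerance** is a reflexive and symmetric relation. A covering of $Ob$ is **irredundant** if each block has a point lying in no other block. It induces the tolerance which relates two objects when they share a block.

**Corollary 5.2.** *For a tolerance, $\min$ is realizable if and only if the tolerance is an equivalence. If $R$ is induced by an irredundant covering which is not a partition, then $T(R)$ is $\mathsf{Sta}$ or $\mathsf{Sta}^\circ$.*

**Proof.** An equivalence satisfies (Dis). Suppose instead that $xRy$ and $yRz$ but not $xRz$. The open sets $R(x)$ and $\bigcup\{R(w):w\notin R(x)\}$ cover $Ob$. The first omits $z$ and the second omits $x$, so neither contains $R(y)$. Thus (Top) fails.

Every tolerance satisfies (Dir), since a maximal set of pairwise unrelated objects splits all granules with at least two points.

Let $R$ come from an irredundant covering, and let $R(x)\subseteq P\cup N$ with $P,N$ disjoint and open. Let $B$ be a block containing $x$, and let $d$ be a point lying only in $B$. Some granule $R(w)$ containing $d$ lies in $P$ or in $N$. Then $w\in B$, so $B\subseteq R(w)$. Thus every block containing $x$ lies in whichever of $P,N$ contains $x$, and (Con) holds. If two distinct blocks meet, then $R$ is not transitive, and Theorem 4.1 gives the result. ∎

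Approximations by coverings are also defined through closure operators. For a closure operator $C$ with $C\emptyset=\emptyset$, define $\mu_X$ and realizability as in §2, using $M=C$ and $L=\neg C\neg$. The open sets are now the complements of the closed sets. In this setting a conjunction cannot be realizable unless $\min$ is.

**Proposition 5.1.** *For a closure operator $C$ with $C\emptyset=\emptyset$, the following are equivalent:*

- (i) *some conjunction is realizable;*
- (ii) *$\min$ is realizable;*
- (iii) *$C$ is the closure operator of a topology.*

**Proof.** Under (iii), the lattice operations of $\mathcal C$ are union and intersection, so Theorem 3.1 gives (ii). Clearly (ii) implies (i).

Assume (i), and let $f$ be a realizable conjunction. Suppose first that all realizable unary connectives are monotone. Considering $f(x,x)$, $f(x,c)$ and $f(c,x)$ for $c\in\{0,1\}$, we see that $f$ equals $1$ only at $(1,1)$. Hence $LX\cap LY$ is always open, which gives (iii).

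Otherwise, using $\sim$, we obtain a realizable unary $\varphi$ with $\varphi(h)=1\ne\varphi(1)$. Let $A$ be open and $\mu_Z=\varphi(\mu_A)$. The open set $LZ$ contains $CA-A$. It is disjoint from $A$, hence also from $CA$. So $CA=A$. The open and closed sets therefore coincide, and (iii) follows again. ∎
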